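\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear]{natbib}
\usepackage{amsmath,amsthm,amssymb,bbm}
\usepackage{algorithm,algorithmic}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbbm{1}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cA}{\mathcal{A}}
\DeclareMathOperator{\fix}{fix}

\title{Online Ranking with Top-$k$ Feedback:\\ Fewer than $2^k$ User Types Make Every Measure Learnable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a system that ranks $m$ objects for $T$ adversarially chosen users and sees only the relevance of the $k$ objects it places on top. For $k=1$, Chaudhuri and Tewari proved that NDCG, MAP and AUC force linear regret. We show that learnability is decided by how diverse the users are, and we locate the boundary exactly. Suppose that the users have at most $K$ distinct relevance vectors, none of them known to the system. If $K<2^k$, then every bounded ranking measure admits regret $K^{O(\log\log K)}m^{8/3}T^{2/3}$. For NDCG, MAP and AUC with $m\ge k+3$, the minimax regret is $\Theta(T^{2/3})$ when $2\le K<2^k$ and $\Theta(T)$ when $K\ge 2^k$. The algorithm tolerates an unknown number of exceptional users, and for NDCG and AUC it spends $K^{O(\log\log K)}\mathrm{poly}(m)$ time per round. Our main tool reconstructs a population of $K$ binary vectors from views of $\lfloor\log_2K\rfloor+1$ coordinates. It amplifies errors by $K^{O(\log\log K)}$, where the partial identification method of Wigderson and Yehudayoff gives $K^{O(\log K)}$. As a by-product, the M\"obius function of any lattice with $N$ elements is at most $N^{O(\log\log N)}$ in absolute value.
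\end{abstract}

\section{Introduction}

Consider a system that presents the same $m$ objects to a stream of users with different tastes. Each user has a relevance vector, and the quality of the presented list depends on the whole vector. The user, however, reports relevance only for the first few objects. \citet{ct15} introduced this model and found a sharp divide among ranking measures. With feedback on the top object, DCG and PairwiseLoss have minimax regret $\Theta(T^{2/3})$, while the normalized measures NDCG, MAP and AUC have linear regret. \citet{ct17} extended the model to top-$k$ feedback, and \citet{zt23} determined the rates of PairwiseLoss, DCG and precision for every $k$. For a fixed set of objects, all the positive results in these papers rely on the measure being a sum of contributions from single objects.

The model was motivated by diversity among users, yet the amount of diversity plays no role in these results. This leaves open a basic design question: \emph{how many judgments must be collected from each user in order to optimize a given measure for a population with $K$ different tastes?} Two regimes show what is at stake.

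{\bf Few segments, many objects}: A service has a large catalogue and a moderate number of customer segments. It does not know what any segment likes, it cannot recognize the segment of a visitor, and the mix of segments changes over time. If it must buy enough judgments to identify each visitor's segment, it can need $K-1$ of them even after the segments are known. This happens when each segment likes one object of its own.

{\bf Exceptional users}: Some visitors belong to no segment, and their number is unknown. A guarantee should degrade gradually with that number.

We show that $\lfloor\log_2K\rfloor+1$ judgments per user suffice for \emph{every} bounded measure, in both regimes. For NDCG, MAP and AUC, one judgment fewer gives linear regret. Top-1 feedback is thus a degenerate case, since it supports only one type. Every further position doubles the diversity at which learning breaks down.

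The classification of finite partial monitoring games \citep{bartok14} does not answer our question, because the set of outcomes is itself unknown. The relevant earlier work concerns fixed distributions. \citet{kahle10} showed that a distribution on fewer than $2^k$ points is determined by its exact $k$-wise marginals. This explains the location of the threshold, but gives neither a rate nor a way to choose among the $\binom mk$ marginals. Quantitative statements come from \emph{population recovery} \citep{drwy12}. The closest work is that of \citet{wy16}. They use halving to assign to each of $K$ vectors a partial identifier of $\log_2K$ coordinates, and recover the frequencies with error amplification $K^{O(\log K)}$. They also show that this method cannot give a polynomial bound. Later algorithms improve the dependence on $K$ for erasures and bit flips \citep{ms13,lz15,dst16}, but they are given a constant fraction of all $m$ coordinates of each sample. \citet{cm19} learn the more general mixtures of subcubes from moments of order $O(\log K)$, at a cost that grows as $m^{O(\log K)}$.

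We also use halving, together with two further ideas. The first is to shorten the views in stages. A view of $B^2\log K$ coordinates can be simulated by views of $B\log K$ coordinates at a cost that is essentially polynomial in $K$, whatever $B$ is. About $\log\log K$ stages therefore suffice. The second idea is to let the simulation depend only on which patterns have occurred, and not on how often. This knowledge only grows with time, so the simulation can be built online against an adversary. The reduction from ranking to estimation is the blocking scheme used by \citet{ct15}.

\section{Notation and Preliminaries}

The objects are $[m]=\{1,\ldots,m\}$, and $\sigma(i)$ is the rank of object $i$ under the permutation $\sigma$. An oblivious adversary fixes $r_1,\ldots,r_T\in\{0,1\}^m$. In round $t$ the learner plays a permutation $\sigma_t$, incurs the unobserved loss $RL(\sigma_t,r_t)$, and sees $r_t(i)$ for the objects with $\sigma_t(i)\le k$. Its regret is
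\[
\E\Big[\sum_{t=1}^T RL(\sigma_t,r_t)\Big]-\min_\sigma\sum_{t=1}^T RL(\sigma,r_t).
\]
A sequence has \emph{$K$ types and $W$ exceptions} if there is a set $X\subseteq\{0,1\}^m$ with $|X|\le K$ such that $r_t\notin X$ in at most $W$ rounds. The learner knows $K$ and $T$, but not $X$ or $W$. The {\bf minimax regret with $K$ types} is the best worst-case regret over sequences with $K$ types and no exceptions. A single type can be read in $\lceil m/k\rceil$ rounds, so we assume $K\ge2$. Throughout,
\[
L=\lfloor\log_2K\rfloor+1 .
\]
Thus $K<2^L\le 2K$, and $K<2^k$ holds exactly when $k\ge L$. The notation $K^{O(\log\log K)}$ stands for $2^{O(L\log L)}$ with an absolute constant.

We write $|r|$ for the number of ones in $r$. A signed measure $\mu$ on a finite set has norm $\|\mu\|_1=\sum_x|\mu(x)|$, and $\delta_x$ is the unit mass at $x$. Measures are stored as lists of their nonzero entries, and running times count arithmetic operations.

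\section{Ranking Measures}

A \emph{bounded measure} is any known function $RL(\sigma,r)$ with values in $[0,1]$. Gains are turned into losses by subtracting them from $1$. No further structure is needed for our regret bound. It applies, for example, to the $0$-$1$ diversity loss of \citet{rkj08}, and to the following three measures.

{\bf NDCG}: With $Z(s)=\sum_{j=1}^s1/\log_2(1+j)$, this is the gain
\[
NDCG(\sigma,r)=\frac1{Z(|r|)}\sum_i\frac{r(i)}{\log_2(1+\sigma(i))}.
\]

{\bf MAP}: If the relevant objects occupy ranks $\pi_1<\cdots<\pi_{|r|}$, this is the gain
\[
MAP(\sigma,r)=\frac1{|r|}\sum_{j=1}^{|r|}\frac j{\pi_j}=\frac1{|r|}\sum_{i\le i'}\frac{r(i)r(i')}{\max(\sigma(i),\sigma(i'))}.
\]

{\bf AUC}: As a loss, this is the fraction of relevant--irrelevant pairs that are misordered:
\[
AUC(\sigma,r)=\frac{\sum_i\sigma(i)r(i)-|r|(|r|+1)/2}{|r|(m-|r|)}.
\]

When a normalizer vanishes, the measure is set to a constant. Each of the three depends only on the set of ranks held by relevant objects. Each also has the \emph{exchange property}: it strictly improves when a relevant object trades places with an irrelevant object above it.

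We call a measure \emph{sortable} if $RL(\sigma,r)=\sum_if(\sigma(i))g_i(r)+c(r)$, where $f$ is monotone with values in $[0,1]$, $\|g(r)\|_1\le m$, and $f,g$ are computable in polynomial time. NDCG is sortable, and so is AUC, with $f(j)=j/m$.

\section{Summary of Results}

We list the results here. Proofs that do not follow their statements are in the appendix.

{\bf Result 1}: If $K<2^k$, every bounded measure admits regret $K^{O(\log\log K)}(m^{8/3}T^{2/3}+m^2W)$ on sequences with $K$ types and $W$ exceptions. For sortable measures, the time per round is $K^{O(\log\log K)}\mathrm{poly}(m)$ (Theorem~\ref{thm:upper}).

{\bf Result 2}: For NDCG, MAP and AUC with $m\ge k+3$, the minimax regret with $K$ types is $\Theta(T^{2/3})$ if $2\le K<2^k$, and $\Theta(T)$ if $K\ge2^k$ (Theorem~\ref{thm:threshold}).

{\bf Result 3}: For every signed measure on $K$ points of the Boolean cube, some event defined by at most $L$ coordinates retains a $K^{-O(\log\log K)}$ fraction of its norm (Theorem~\ref{thm:static}). This bounds M\"obius functions of lattices (Corollary~\ref{cor:mobius}).

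{\bf Result 4}: For general measures, a polynomial factor in $K$ is unavoidable at $k=L$, even when $m=O(\log K)$ (Proposition~\ref{prop:poly}). \emph{We do not know whether the $\log\log K$ in the exponent can be removed.}

\section{Relevant Definitions}

{\bf Definition 1}: A \emph{cube over $U\subseteq[m]$} is a set $Q\subseteq\{0,1\}^U$ obtained by prescribing the values of the coordinates in a set $\fix(Q)\subseteq U$. Its \emph{length} is $|\fix(Q)|$, and the other coordinates of $U$ are \emph{free}. Fixing one free coordinate to $0$ or to $1$ cuts $Q$ into two \emph{halves}. For $r\in\{0,1\}^m$ we say that $r$ lies in $Q$ if $r|_U\in Q$, and we write $Q(r)\in\{0,1\}$ for the indicator.

If $Q$ has length at most $k$, the learner can observe $Q(r_t)$ by placing $\fix(Q)$ on top. The next structure expresses long cubes through short ones. Informally, a cube is presumed to contain no type until it is marked. The budget of a node is a guessed upper bound on the number of types in its cube, and a node is refuted when that guess is known to be too small.

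{\bf Definition 2}: Let $B\ge2$ be an integer. In a \emph{$(U,B)$-tree}, each node $v$ has a cube $Q_v$ over $U$ and a real \emph{budget} $s_v$. Initially there is only a root, with cube $\{0,1\}^U$ and budget $K$. Every node starts out unmarked. The tree changes only when a node is \emph{marked} from outside, after which the following rules are applied as long as they have any effect.
\begin{enumerate}
\item[(R1)] A marked node with $s_v<1$ is \emph{refuted}.
\item[(R2)] A newly marked node with $s_v\ge1$ receives two \emph{probe children} for every free coordinate. Their cubes are the two halves of $Q_v$ in that coordinate, and each has budget $s_v/B$.
\item[(R3)] If $v$ has no split children, and both its probe children in some coordinate are refuted, then one such coordinate is chosen and $v$ receives two \emph{split children}. These are new nodes, with the two halves in that coordinate as cubes, and each has budget $s_v(1-1/B)$.
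\item[(R4)] A node with a refuted split child is refuted.
\end{enumerate}
Nodes, marks and refutations are never removed.

{\bf Definition 3}: A marking is \emph{sound} for $X\subseteq\{0,1\}^m$ if the cube of every marked node contains a member of $X$.

\section{Observability with Few Types}

We first show that one tree is small and reconstructs relevance vectors. We then compose trees until the cubes are short enough to observe.

\subsection{A Single Tree}

\begin{lem}\label{lem:tree}
Consider a $(U,B)$-tree. Let $n\ge\max(1,|U|)$ and $p=\lceil L/\log_2B\rceil$.
\begin{enumerate}
\item[(a)] Every cube in the tree has length at most $(B-1)L$.
\item[(b)] If the marking is sound for a set $X$ with $|X|\le K$, then the root is not refuted and the tree has at most $5K(BLn)^p$ nodes.
\item[(c)] If the root is not refuted, one can compute signed measures $\varphi_v$ on $\{0,1\}^U$ with $\|\varphi_v\|_1\le2K$ such that
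\[
\sum_vQ_v(r)\,\varphi_v=\delta_{r|_U}
\]
for every $r$ that lies in the cube of no unmarked node. The time needed is polynomial in $n$ and the size of the tree.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Call a node a \emph{parent} if it has children. Parents are marked and have budget at least $1$. A node at depth $d$ has a cube of length $d$. Since $1/B\le1-1/B$ and $(1-1/B)^{B-1}\le1/2$, its budget is less than $2^{L-d/(B-1)}$. So parents have depth less than $(B-1)L$, which proves (a). Likewise, a node below $i$ probe edges has budget less than $2^LB^{-i}$. Hence the path to a parent has at most $p-1$ probe edges, and every path has at most $p$.

(b) Let $\#v$ be the number of members of $X$ in $Q_v$. We show by induction on the time of refutation that a refuted node has $\#v>s_v$. Under (R1), soundness gives $\#v\ge1>s_v$. Under (R4), one half of $Q_v$ is the cube of a refuted split child, and the other half is the cube of a refuted probe child. Hence $\#v>s_v(1-1/B)+s_v/B=s_v$. As $|X|\le K$, the root is not refuted.

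Fix $x\in X$. A node whose cube contains $x$ has at most one split child containing $x$, and at most one probe child containing $x$ per coordinate. So a parent containing $x$ is determined by its depth and by the (depth, coordinate) pairs of the at most $p-1$ probe edges above it. There are at most $BL\,(BLn)^{p-1}$ possibilities. Every parent contains some $x\in X$ and has at most $2n+2\le4n$ children. The tree therefore has at most $1+4K(BLn)^p$ nodes.

(c) For each unrefuted $v$ we define a measure-valued function $F_v$, from the leaves up, so that
\begin{equation}\label{eq:inv}
F_v(r)=Q_v(r)\,\delta_{r|_U}\quad\text{whenever $r$ lies in the cube of no unmarked node.}
\end{equation}
If $v$ is unmarked, let $F_v=0$. If $v$ has split children $v',v''$, then neither is refuted, and we let $F_v=F_{v'}+F_{v''}$.

In the remaining case $v$ is marked, $s_v\ge1$, and for every free coordinate $i$ we can choose an unrefuted probe child $v_i$. Exactly one point $x_v$ of $Q_v$ lies in none of the cubes $Q_{v_i}$. The sets $R_i=Q_{v_i}\setminus\bigcup_{i'<i}Q_{v_{i'}}$ partition $Q_v\setminus\{x_v\}$. Let $G(r)$ be the sum over $i$ of the restriction of $F_{v_i}(r)$ to $R_i$, and put
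\[
F_v(r)=G(r)+\big(Q_v(r)-\text{total signed mass of }G(r)\big)\,\delta_{x_v}.
\]
For $r$ as in \eqref{eq:inv}, $G(r)$ equals $\delta_{r|_U}$ if $r|_U\in Q_v\setminus\{x_v\}$, and is zero otherwise. So \eqref{eq:inv} holds in all three cases.

These operations are linear, so $F_{\rm root}(r)=\sum_vQ_v(r)\varphi_v$ for measures $\varphi_v$ that do not depend on $r$. The coefficient of $Q_v$ starts as $0$ or $\delta_{x_v}$. On its way to the root, it is either discarded or unchanged along a split edge, and its norm at most doubles along a probe edge. Thus $\|\varphi_v\|_1\le2^p\le2^L\le2K$. Every $\varphi_v$ is supported on the points $x_u$, so the computation takes polynomial time.
\end{proof}

\subsection{A Hierarchy of Trees}

A single tree with $B=2$ has observable cubes, but its size bound is of order $m^L$. We decrease $B$ gradually instead. Let $J=\lceil\log_2L\rceil$, and for $0\le j\le J$ put
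\[
B_j=2^{2^j},\qquad n_j=\begin{cases}B_j^2L,&j<J,\\ m,&j=J,\end{cases}\qquad
S_j=5K(B_jLn_j)^{\lceil L/2^j\rceil},\qquad M=\prod_{j=0}^J4KS_j .
\]
For $j<J$ we have $\lceil L/2^j\rceil\le2L/2^j$, so $S_j\le5K\,2^{6L}L^{4L/2^j}$. Since $L\le2^J<2L$, we also have $S_J\le5K4^LLm$. Multiplying, and using $\sum_j2^{-j}\le2$, gives
\begin{equation}\label{eq:M}
m\le M\le m\,K^{O(\log\log K)} .
\end{equation}

{\bf Definition 4}: A \emph{hierarchy} has one $([m],B_J)$-tree at level $J$. Each node $v$ at a level $j\ge1$ owns a $(\fix(Q_v),B_{j-1})$-tree $\cT_v$ at level $j-1$, which is created together with $v$. The hierarchy is \emph{admissible} if no root is refuted and every level-$j$ tree has at most $S_j$ nodes.

By Lemma~\ref{lem:tree}(a) and $B_{j+1}=B_j^2$, each level-$j$ tree is over at most $n_j$ coordinates, and \emph{level-$0$ cubes have length at most $L$}. By Lemma~\ref{lem:tree}(b), a hierarchy is admissible if its marking is sound for a set of at most $K$ vectors. An admissible hierarchy has at most $(J+1)\prod_jS_j\le M$ nodes.

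In an admissible hierarchy we define a surrogate $h_v$ for each indicator $Q_v$. At level $0$, let $h_v=Q_v$. For a tree $\cT$ whose surrogates are defined, let
\[
H_{\cT}(r)=\sum_{u\in\cT}h_u(r)\,\varphi_u ,
\]
with $\varphi_u$ from Lemma~\ref{lem:tree}(c). For $v$ at a level $j\ge1$, let $h_v(r)$ be the mass that $H_{\cT_v}(r)$ gives to the pattern on $\fix(Q_v)$ that defines $Q_v$. Finally, let $H=H_\cT$ for the tree at level $J$. Then $H(r)$ is a signed measure on $\{0,1\}^m$, and it is our reconstruction of $\delta_r$.

\begin{lem}\label{lem:error}
In an admissible hierarchy, $H$ and each $h_v$ have the form $\sum_uQ_u(r)c_u$, where $u$ ranges over the level-$0$ nodes and $\sum_u\|c_u\|_1\le M$. (For $h_v$ the coefficients are scalars.) For each level-$j$ tree $\cT$ over $U$ and each $r$,
\begin{equation}\label{eq:error}
\|H_\cT(r)-\delta_{r|_U}\|_1\le3KS_j\sum_{u\in\cT}\Big(|h_u(r)-Q_u(r)|+\ind(u\text{ is unmarked})\,Q_u(r)\Big).
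\end{equation}
When $\cT=\cT_v$, the right side also bounds $|h_v(r)-Q_v(r)|$.
\end{lem}

\begin{proof}
Passing through a level-$j$ tree multiplies the bound on the sum of coefficient norms by at most $2KS_j$. This gives the first claim. Replacing each $h_u$ by $Q_u$ changes $H_\cT(r)$ by at most $2K\sum_u|h_u(r)-Q_u(r)|$ in norm. The result equals $\delta_{r|_U}$ unless $r$ lies in an unmarked cube, and in that case it is within $2KS_j+1\le3KS_j$ of $\delta_{r|_U}$. For the last claim, $Q_v(r)$ is the mass that $\delta_{r|_U}$ gives to the pattern defining $Q_v$.
\end{proof}

\subsection{A Bound for Sparse Measures}

When the types are known, the hierarchy gives a quantitative form of global observability.

\begin{thm}\label{thm:static}
For every signed measure $\mu$ on $\{0,1\}^m$ with at most $K$ points in its support, there is a cube $Q$ of length at most $L$ with $|\mu(Q)|\ge K^{-O(\log\log K)}\|\mu\|_1$.
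\end{thm}

\begin{proof}
Let $X$ be the support. At most $K$ coordinates separate its members, and projecting onto them preserves $\|\mu\|_1$. So we may assume $m\le K$. Start a hierarchy, and keep marking any unmarked node whose cube contains a member of $X$. The marking stays sound, so there are never more than $M$ nodes and the process stops. At that point no member of $X$ lies in an unmarked cube. Induction on the level in \eqref{eq:error} gives $H(x)=\delta_x$ for all $x\in X$. Hence
\[
\mu=\sum_{x\in X}\mu(x)H(x)=\sum_u\mu(Q_u)\,c_u,
\]
and $\|\mu\|_1\le M\max_u|\mu(Q_u)|$. Now apply \eqref{eq:M}.
\end{proof}

This has a consequence outside learning. A question recorded in the exercises to Chapter~3 of \citet{stanley12} asks how large the M\"obius function of an $N$-element lattice can be; see also \citet{ziegler91}. Lattices of subspaces attain $N^{2-\epsilon}$. The best upper bound of which we are aware is $N^{O(\log N)}$.

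\begin{cor}\label{cor:mobius}
The M\"obius function of a lattice with $N\ge2$ elements satisfies $|\mathrm{Mob}(\hat0,\hat1)|\le N^{O(\log\log N)}$.
\end{cor}

\begin{proof}
Index the coordinates by lattice elements. For each element $y$, let $\mu$ give mass $\mathrm{Mob}(y,\hat1)$ to the vector $(\ind(a\le y))_a$. These $N$ vectors are distinct. The cube that fixes the coordinates of a set $A$ to one has measure $\sum_{y\ge\bigvee A}\mathrm{Mob}(y,\hat1)=\ind(\bigvee A=\hat1)$. By inclusion--exclusion, every cube of length at most $\lfloor\log_2N\rfloor+1$ has $|\mu(Q)|\le2N$. Apply Theorem~\ref{thm:static} with $K=N$.
\end{proof}

\section{Efficient Algorithm for Unknown Types}

The learner does not know which cubes contain types. It keeps a counter for each node, which estimates how many sampled users have fallen in its cube, and marks the node when the counter is large. Errors at one level disturb the counters at the next, so the thresholds grow with the level. We use
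\[
a_0=1,\qquad a_{j+1}=10KS_j^2\,a_j,\qquad\text{so that}\quad a_{J+1}\le M^2 .
\]
Algorithm~\ref{alg} passes its estimates to a full information learner $\cA$. For general measures, $\cA$ is Hedge \citep{fs97} over the $m!$ rankings. For sortable measures it is Follow the Perturbed Leader (FTPL) \citep{kv05}, which needs only to sort.

\begin{algorithm}[t]
\caption{RankingWithFewTypes}\label{alg}
\begin{algorithmic}[1]
\STATE Set $\tau=\max(1,\lfloor(T/M^8)^{1/3}\rfloor)$, $n=\lfloor T/\tau\rfloor$ and $\theta=\theta_0=4M^2\sqrt n$.
\STATE Form $n$ consecutive blocks of $\tau$ rounds. Play arbitrarily in any leftover rounds.
\STATE Start a new hierarchy. Every node has counter $0$ when it is created.
\FOR{$i=1,\ldots,n$}
\STATE Obtain a ranking $\sigma^i$ from $\cA$.
\STATE Draw a round $t_i$ of block $i$ and an index $\iota_i\in[M]$, uniformly and independently. Let $u$ be the $\iota_i$-th level-$0$ node, if there is one.
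\STATE Play $\sigma^i$ throughout the block, except that in round $t_i$, if $u$ exists, place $\fix(Q_u)$ on top and observe $Q_u(r_{t_i})$.
\STATE For $H$ and every $h_v$, form the estimate $\hat H_i$ or $\hat h_v$ as $M\,Q_u(r_{t_i})\,c_u$, where $c_u$ is the coefficient of that function in Lemma~\ref{lem:error}. If $u$ does not exist, all estimates are $0$.
\STATE Give $\cA$ the loss function $\sigma\mapsto\sum_x\hat H_i(x)RL(\sigma,x)$.
\STATE Add $\hat h_v$ to the counter of each node $v$. For every $j$, mark the unmarked level-$j$ nodes whose counters exceed $a_j\theta$.
\STATE If the hierarchy is no longer admissible, double $\theta$ and start a new hierarchy.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\paragraph{Discussion of Algorithm~\ref{alg}.} The hierarchy is admissible at the start of every block, so all the estimates are defined. Line 7 needs feedback on at most $L$ objects. Line 11 is triggered only if noise or exceptional users have caused an unsound mark. Doubling $\theta$ lets the algorithm adapt to both, and $\cA$ is never restarted.

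\begin{thm}\label{thm:upper}
Let $K<2^k$ and let $RL$ be any bounded measure. On every sequence with $K$ types and $W$ exceptions, the regret of Algorithm~\ref{alg} is
\[
O\big(M^{8/3}T^{2/3}+M^2W\big)\le K^{O(\log\log K)}\big(m^{8/3}T^{2/3}+m^2W\big).
\]
For sortable measures, including NDCG and AUC, the time per round is $K^{O(\log\log K)}\mathrm{poly}(m)$.
\end{thm}

The proof rests on the following lemma, which shows that the estimates have small total bias. Let $\rho_i=r_{t_i}$ be the user sampled in block $i$, and let $H_i$ be the reconstruction map in force during that block.

\begin{lem}\label{lem:bias}
Condition on $t_1,\ldots,t_n$, and suppose that all but $W'$ of $\rho_1,\ldots,\rho_n$ belong to a set $X$ with $|X|\le K$. Then
\[
\E\sum_{i=1}^n\|H_i(\rho_i)-\delta_{\rho_i}\|_1\le36M^4\sqrt n+6M^2W' .
\]
\end{lem}

{\bf Note}: Theorem~\ref{thm:upper} extends to relevance with $G$ grades. Write each grade in binary and replace $m$ by $m\lceil\log_2G\rceil$ in the hierarchy. A cube of length $L$ still involves at most $L$ objects, so the condition $K<2^k$ is unchanged.

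The factor $K^{O(\log\log K)}$ cannot be replaced by $K^{o(1)}$, whatever polynomial in $m$ is allowed.

\begin{prop}\label{prop:poly}
Let $d\ge1$, $K=16^d$, $m=15d$ and $k=L$. There is a bounded measure whose minimax regret with $K$ types is at least $T/4$ for all $T\le3^d/2$.
\end{prop}

\section{Minimax Regret for NDCG, MAP and AUC}

For the normalized measures, both the condition on $K$ and the rate in $T$ are best possible.

\begin{lem}\label{lem:parity}
Let $m\ge k+3$. There are two distributions $P_+,P_-$ on $\{0,1\}^m$, each supported on $2^k$ vectors, that agree on every set of $k$ coordinates and have the following property. For each of NDCG, MAP and AUC, no ranking is optimal under both.
\end{lem}

\begin{lem}\label{lem:two}
Let $m\ge k+2$. For each of NDCG, MAP and AUC, the minimax regret with two types is $\Omega(T^{2/3})$.
\end{lem}

\begin{thm}\label{thm:threshold}
Fix $k\ge1$, $m\ge k+3$ and $K\ge2$. For each of NDCG, MAP and AUC, the minimax regret with $K$ types and top-$k$ feedback is
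\[
\Theta(T^{2/3})\quad\text{if }K<2^k,\qquad\qquad\Theta(T)\quad\text{if }K\ge2^k,
\]
where the constants may depend on $m$, $k$ and $K$.
\end{thm}

\begin{proof}
For $K<2^k$, combine Theorem~\ref{thm:upper} and Lemma~\ref{lem:two}. For $K\ge2^k$, draw users independently from $P_+$ or from $P_-$. The learner's rankings have the same law in both cases. By Lemma~\ref{lem:parity}, there is $c>0$ such that the excess expected losses of any ranking under $P_+$ and $P_-$ sum to at least $c$. The expected regret is therefore at least $cT/2$ under one of the two distributions, and hence on some fixed sequence with $2^k$ types.
\end{proof}

\section{Conclusion}

Top-$k$ feedback supports sublinear regret for every bounded measure as long as the users have fewer than $2^k$ tastes, and for NDCG, MAP and AUC this limit is exact. The number of judgments needed per user does not depend on the number of objects.

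The main gap is between the factor $K^{O(\log\log K)}$ and the polynomial lower bound. A polynomial version of Theorem~\ref{thm:static} would also give a polynomial bound on M\"obius functions of lattices. A second gap is computational. For MAP our reconstruction runs in time $K^{O(\log\log K)}\mathrm{poly}(m)$, but the full information learner that we attach to it enumerates all rankings.

\appendix

\section{Regret of the Algorithm}

\subsection{Proof of Lemma~\ref{lem:bias}}

A \emph{run} is the set of consecutive blocks that use one hierarchy. Within a run, $\theta$ is constant and the trees only grow.

\paragraph{Noise.} Given the past, the estimate $\hat h_v$ in block $i$ has mean $h_v(\rho_i)$, where $h_v$ is the surrogate in force in that block. Its second moment is at most $M\sum_uc_u^2\le M^3$. Number the nodes of each run in order of creation. For $s\in[M]$, let $\xi_{s,i}=\hat h_v-h_v(\rho_i)$, where $v$ is the $s$-th node of the hierarchy used in block $i$. Let $\xi_{s,i}=0$ if there is no such node. For each $s$ this is a martingale difference sequence. Define
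\[
\nu=\max_{s\in[M]}\ \max_{1\le i_1\le i_2\le n}\Big|\sum_{i=i_1}^{i_2}\xi_{s,i}\Big| .
\]
An interval sum is a difference of two partial sums. Doob's $L^2$ inequality, summed over $s$, gives
\begin{equation}\label{eq:noise}
\E\nu^2\le M\cdot4\cdot4nM^3=\theta_0^2 .
\end{equation}

\paragraph{Bias within a run.} Fix a run and put $\Lambda=\max(\theta,\nu)\ge1$. For a node $v$, sum over the blocks of the run in which $v$ exists to define
\[
b_v=\sum_i|h_v(\rho_i)-Q_v(\rho_i)|,\qquad y_v=\sum_i\ind(v\text{ is unmarked at the start of block }i)\,Q_v(\rho_i).
\]
At any time, the counter of $v$ differs by at most $b_v+\nu$ from the number of sampled users that have fallen in $Q_v$ since $v$ was created. We claim that every level-$j$ node satisfies
\begin{equation}\label{eq:claim}
b_v\le(a_j-1)\Lambda\qquad\text{and}\qquad b_v+y_v\le3a_j\Lambda .
\end{equation}

The first inequality implies the second. Indeed, at the start of the last block in which $v$ is unmarked, its counter is at most $a_j\theta$. Hence
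\[
y_v\le1+a_j\theta+b_v+\nu\le(2a_j+1)\Lambda .
\]
At level $0$ we have $b_v=0$. Suppose that \eqref{eq:claim} holds at level $j$, and let $v$ be at level $j+1$. The hierarchy is admissible in each block of the run, so at most $S_j$ nodes of $\cT_v$ are ever used. Summing \eqref{eq:error} over the blocks gives
\[
b_v\le3KS_j\cdot S_j\cdot3a_j\Lambda\le(a_{j+1}-1)\Lambda .
\]
This proves \eqref{eq:claim}. The same computation for the tree at level $J$ gives
\begin{equation}\label{eq:run}
\sum_{i\text{ in the run}}\|H_i(\rho_i)-\delta_{\rho_i}\|_1\le a_{J+1}\Lambda\le M^2(\theta+\nu).
\end{equation}
We have not assumed soundness here, so \eqref{eq:run} holds for every run.

\paragraph{Number of runs.} Suppose that a run has $\theta\ge\nu+W'$, so that $\Lambda=\theta$. When a level-$j$ node is marked, \eqref{eq:claim} shows that the number of sampled users in its cube exceeds
\[
a_j\theta-(a_j-1)\theta-\nu\ge W' .
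\]
One of them belongs to $X$. Thus the marking is sound, the hierarchy stays admissible, and the run is not restarted.

It follows that the parameter $\theta_*$ of the last run is at most $\theta_0+2\nu+2W'$. The parameters of all runs sum to at most $2\theta_*$, and there are at most $\theta_*/\theta_0$ runs. By \eqref{eq:run}, the total bias is at most
\[
M^2(\theta_0+2W'+2\nu)(2+\nu/\theta_0).
\]
By \eqref{eq:noise}, its expectation is at most $M^2(9\theta_0+6W')$, which is the stated bound. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

If $T<M^8$, the bound is at least $T$, so assume $T\ge M^8$. Let $\sigma^*$ be the best ranking in hindsight. Put $d_i(x)=RL(\sigma^i,x)-RL(\sigma^*,x)\in[-1,1]$, and write $\langle d_i,\mu\rangle=\sum_xd_i(x)\mu(x)$.

The exploration rounds and leftover rounds add at most $n+\tau$ to the regret. Since $t_i$ is uniform in its block and independent of $\sigma^i$,
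\[
\text{regret}\le n+\tau+\tau\,\E\sum_{i=1}^nd_i(\rho_i).
\]
Averaging over $\iota_i$ turns $\hat H_i$ into $H_i(\rho_i)$. Therefore
\[
\E\,d_i(\rho_i)\le\E\langle d_i,\hat H_i\rangle+\E\|H_i(\rho_i)-\delta_{\rho_i}\|_1 .
\]

The sum $\sum_i\langle d_i,\hat H_i\rangle$ is the regret of $\cA$ against $\sigma^*$. The estimates $\hat H_i$ do not depend on the choices of $\cA$, and $\|\hat H_i\|_1\le M^2$. Hedge, with $m!$ actions and losses in $[-M^2,M^2]$, has expected regret $O(M^2\sqrt{n\log m!})$.

For a sortable measure, the term $c(r)$ cancels in the regret. We run FTPL with decision vectors $(f(\sigma(1)),\ldots,f(\sigma(m)))$ and cost vectors $\sum_x\hat H_i(x)g(x)$. By \citet{kv05}, its expected regret is $O(\sqrt{DRAn})$, where $D$ bounds the $\ell_1$ diameter of the decisions, $A$ bounds the $\ell_1$ norm of the costs, and $R$ bounds the absolute inner products. Here $D\le m$ and $R,A\le mM^2$. Since $m\le M$, either learner has expected regret $O(M^4\sqrt n)$.

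Each exceptional round is sampled with probability at most $1/\tau$, so $\E W'\le W/\tau$. Lemma~\ref{lem:bias} now gives
\[
\text{regret}=O\big(T/\tau+\tau+M^4\sqrt{T\tau}+M^2W\big)=O\big(M^{8/3}T^{2/3}+M^2W\big).
\]
In each block at most $M$ nodes are marked, and the resulting updates and all coefficients can be computed in time polynomial in $M$. The estimate $\hat H_i$ has at most $S_J$ nonzero entries, and FTPL performs one sort. Both claims of the theorem follow from \eqref{eq:M}. \qed

\subsection{Proof of Proposition~\ref{prop:poly}}

On $\{0,1\}^{15}$ let $\lambda=\frac12\delta_0-\frac1{30}\sum_{i=1}^{15}\delta_{e_i}$, where the $e_i$ are the unit vectors. Let $\mu=\lambda^{\otimes d}$. Then $\mu$ has $K$ support points, total mass $0$ and norm $1$. Hence $2\mu=P_+-P_-$ for two distributions with disjoint supports.

The marginal of $\lambda$ on $j$ coordinates has norm $j/15$. By the AM--GM inequality, the marginal of $\mu$ on any $k=4d+1\le5d$ coordinates has norm at most $(k/(15d))^d\le3^{-d}$. This bounds the total variation distance between the feedback laws in one round. Over $T\le3^d/2$ rounds of independent users, the laws of the transcripts under $P_+$ and $P_-$ are therefore within $1/2$.

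Let $RL(\sigma,r)=0$ if $\ind(\sigma(1)<\sigma(2))=\ind(\mu(r)>0)$, and $RL(\sigma,r)=1$ otherwise. Under each distribution some ranking has zero loss. Averaged over the two, the learner's expected loss is at least $1/4$ in every round. \qed

\section{Lower Bounds for NDCG, MAP and AUC}

In this section $a=k+1$ and $b=k+2$. Objects beyond $b$ are never relevant.

\subsection{Proof of Lemma~\ref{lem:parity}}

Let the relevances $z=(z_1,\ldots,z_k)$ of the first $k$ objects be uniform, and let exactly one of $a,b$ be relevant. Under $P_+$, object $a$ is relevant when $|z|$ is even. Under $P_-$, it is relevant when $|z|$ is odd. Each distribution has $2^k$ support points, and $|r|=1+|z|$. A set of $k$ objects that includes $a$ or $b$ misses some $z_i$, so the parity of $|z|$ is uniform and independent of the observed part of $z$. Thus all $k$-wise marginals agree.

For NDCG and AUC, an optimal ranking sorts the objects in decreasing order of the scores $\E[r(i)w(|r|)]$, where $w(s)=1/Z(s)$ and $w(s)=1/(s(m-s))$ respectively. Let $\Delta$ be the forward difference operator. Under $P_\pm$, the score of $a$ minus that of $b$ is
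\[
\pm\E\big[(-1)^{|z|}w(1+|z|)\big]=\pm2^{-k}(-1)^k\Delta^kw(1).
\]
For these two measures it suffices to show that $\Delta^kw(1)\ne0$.

{\bf NDCG}: We have $\Delta Z(s)=\ln2\int_0^\infty(s+2)^{-y}\,dy$. The derivatives in $s$ of the integrand alternate strictly in sign, so $(-1)^{j-1}\Delta^jZ(s)>0$ for all $j,s\ge1$. For $l\ge1$, the Leibniz rule applied to $\Delta^l(Zw)=0$ gives
\[
Z(s)\,(-1)^l\Delta^lw(s)=\sum_{j=1}^l\binom lj\big[(-1)^{j-1}\Delta^jZ(s)\big]\big[(-1)^{l-j}\Delta^{l-j}w(s+j)\big].
\]
By induction on $l$, we get $(-1)^l\Delta^lw(s)>0$ for all $l\ge0$ and $s\ge1$.

{\bf AUC}: From $m\,w(s)=1/s+1/(m-s)$ we get
\[
m\,\Delta^kw(1)=\frac{(-1)^kk!}{(k+1)!}+\frac{k!}{(m-1)(m-2)\cdots(m-k-1)} .
\]
For $m\ge k+3$ the second denominator exceeds $(k+1)!$, so the sum is nonzero.

{\bf MAP}: Suppose that $\sigma$ is optimal under both distributions. Exchanging $a$ and $b$ exchanges $P_+$ and $P_-$. So the two optimal values are equal, and we may assume $\sigma(a)<\sigma(b)$. For fixed $z$, the value of MAP with $a$ relevant exceeds its value with $b$ relevant by $(c_0+\sum_ic_iz_i)/(1+|z|)$, where
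\[
c_0=\frac1{\sigma(a)}-\frac1{\sigma(b)},\qquad c_i=\frac1{\max(\sigma(a),\sigma(i))}-\frac1{\max(\sigma(b),\sigma(i))}\quad(1\le i\le k).
\]
Note that $c_i\le c_0$, with equality only if $\sigma(i)<\sigma(a)$. Let $\alpha=\E[(-1)^{|z|}/(1+|z|)]=2^{-k}/(k+1)$. Since $\E(-1)^{|z|}=0$, symmetry gives $\E[(-1)^{|z|}z_i/(1+|z|)]=-\alpha/k$. Hence
\[
0=\E_{P_+}MAP(\sigma,r)-\E_{P_-}MAP(\sigma,r)=\alpha\Big(c_0-\frac1k\sum_{i=1}^kc_i\Big),
\]
so all of the objects $1,\ldots,k$ are above $a$. By the exchange property, an optimal ranking puts the never-relevant objects last. Thus $\sigma(a)=k+1$ and $\sigma(b)=k+2$.

The ranking $\sigma$ is also optimal under $(P_++P_-)/2$, under which $z_1,\ldots,z_k,r(a)$ are independent fair bits. Exchange the objects at ranks $k$ and $k+1$, and condition on the number $y$ of relevant objects above them. Put $\beta=(y+1)(1/k-1/(k+1))$. If $a$ is the only relevant object of the two, then $|r|=y+1$ and MAP rises by $\beta/(y+1)$. In the opposite case, which is equally likely, $|r|=y+2$ and MAP falls by $\beta/(y+2)$. Otherwise nothing changes. The exchange strictly improves the expected value, a contradiction. \qed

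\subsection{Proof of Lemma~\ref{lem:two}}

We use the standard argument for costly information \citep{cls06,bartok14}. In both types the objects $1,\ldots,k$ are relevant. In addition, $a$ is relevant in type $r^a$ and $b$ is relevant in type $r^b$. Put
\[
F(\sigma)=\tfrac12\big(RL(\sigma,r^a)+RL(\sigma,r^b)\big),\qquad D(\sigma)=RL(\sigma,r^a)-RL(\sigma,r^b).
\]
Call $\sigma$ \emph{informative} if it has $a$ or $b$ in its top $k$. Such an object is above one of $1,\ldots,k$. Exchanging the two lowers the loss on one type and does not change it on the other. So there is $c>0$ with $F(\sigma)\ge\min F+c$ for every informative $\sigma$.

Let $\sigma^*$ minimize $F$. By the exchange property, $\gamma=|D(\sigma^*)|>0$. Exchanging $a$ and $b$ in a ranking preserves $F$ and negates $D$.

In environment $\pm$, users are independent and have type $r^a$ with probability $1/2\pm\epsilon$, where $\epsilon\le1/4$. The expected loss of $\sigma$ is $F(\sigma)\pm\epsilon D(\sigma)$, so in each environment some ranking achieves $\min F-\epsilon\gamma$. Let $N$ be the expected number of informative rounds, averaged over the two environments. Each informative round contributes at most $16\epsilon^2$ to the relative entropy between the transcripts, in either direction, and other rounds contribute nothing. By Pinsker's inequality, the total variation distance is at most $\epsilon\sqrt{8N}$. Since $|D|\le1$, the average regret is at least
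\[
\epsilon\gamma T+cN-\epsilon^2T\sqrt{8N}\ \ge\ \epsilon\gamma T-2\epsilon^4T^2/c .
\]
For large $T$, choose $\epsilon=(c\gamma/(4T))^{1/3}$. The right side is then $\epsilon\gamma T/2=\Omega(T^{2/3})$. \qed

\end{document}
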